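# The Cost of Hiding NULLs: Tight Bounds for One-Round Truth Inference with Cell Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Dong, Wang, Yu and Qin introduced cell local differential privacy (cell LDP), which protects both a worker's answers and his choice of tasks. They sought a one-round protocol that preserves the result of an iterative, quality-weighted truth inference algorithm. We ask how many workers such a protocol needs when nothing is assumed about worker errors. With $n$ tasks, $k\le n/2$ answers per worker and accuracy $\alpha\gtrsim k^{-1/2}$, we determine the logarithm of this number up to constant factors. The answer has three regimes, separated at $k=\sqrt{n/\alpha}$ and $k=\sqrt n/\alpha^2$. It is $n^{\Theta(1/\alpha)}$ on very sparse data and can reach $\exp(\Theta(n^{1/3}))$. The lower bound covers every mechanism, including those that mix cells. Plain randomized response with a new decoder matches it. The cost becomes polynomial if the curator may send feedback, or if workers disclose which tasks they answered.

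## I. Introduction

Truth inference combines the answers of a crowd by alternating two steps. It estimates each true answer by a weighted average, and it weights each worker by his agreement with the estimates. Sun et al. [1] study this procedure with an untrusted data curator (DC), under two requirements. The missing answers (NULLs) must be protected, and each worker must report once, without feedback. They propose a matrix factorization mechanism as an improvement on randomized response (RR).

This paper asks what the two requirements cost together, and whether any mechanism is substantially better than RR. There are two difficulties.

**Challenge 1: cell LDP is a weak constraint.** One report may reveal a number of bits proportional to the number of answers. Exponential lower bounds for ordinary LDP [7]–[9] simulate each report by statistical queries. Here that simulation loses a factor $e^{\Theta(\epsilon k)}$, which makes the bounds vacuous.

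**Challenge 2: the weights are singular.** A worker's weight is the reciprocal of his distance from an estimate that does not yet exist when he reports. The best workers matter most, and their weights are the most sensitive to noise.

**Contributions.** First, we give a decoder that performs quality-weighted inference on unmodified RR reports. Second, we prove a lower bound with a matching exponent for all one-round cell LDP protocols. On the hard instances, private protocols have constant mean absolute error, while the non-private algorithm recovers every truth from $O(n\log n)$ workers. Third, we show that dropping either requirement removes the exponential cost.

Sections II and III give the model and the main theorem. Section IV treats the two relaxed settings. Sections V and VI prove the upper and lower bounds. Section VII discusses related work, and Section VIII concludes.

## II. Background

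| Symbol | Meaning |
|---|---|
| $m$, $n$, $k$ | numbers of workers, tasks, and answers per worker |
| $\Gamma$ | finite answer domain, scaled so that $\{0,1\}\subseteq\Gamma\subset[0,1]$ |
| $a$ | an answer vector in $(\Gamma\cup\{\mathrm{NULL}\})^n$ |
| $\mathcal T$ | the set of non-NULL cells of $a$ |
| $\mu$ | an estimate of the truths, in $[0,1]^n$ |
| $c$, $C$ | positive constants depending only on $\epsilon$ and $\lvert\Gamma\rvert$, which may change between lines |

### A. Cell Local Differential Privacy

**Definition 1** ([1]). A mechanism $\mathcal M$ satisfies *$\epsilon$-cell LDP* if
$$\Pr[\mathcal M(a)\in E]\le e^\epsilon\Pr[\mathcal M(a')\in E]$$
for all events $E$ and all answer vectors $a,a'$ that differ in one cell. One of the two differing entries may be NULL.

The RR mechanism of [1] treats cells independently and regards NULL as an ordinary symbol. It keeps a symbol with probability $p=e^\epsilon/(|\Gamma|+e^\epsilon)$, and outputs each other symbol with probability $q=1/(|\Gamma|+e^\epsilon)$. It satisfies $\epsilon$-cell LDP because $p/q=e^\epsilon$.

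### B. Truth Inference

The deviation of a worker with $k$ answers from an estimate $\mu$ is
$$\sigma(\mu;a)=\Big(\frac1k\sum_{j\in\mathcal T}(\mu_j-a_j)^2\Big)^{1/2}.$$
The algorithm used in [1], which we call TI, starts with equal weights. It sets each $\mu_j$ to the weighted average of the answers to task $j$, resets each worker's weight to $1/\sigma(\mu;a)$, and repeats.

Where all deviations are positive, the fixed-point equation of TI says that the gradient of the sum of the deviations vanishes. This sum is convex. So TI is Weiszfeld's iteration [2] for a geometric median with missing entries, and we measure utility by the objective that it minimizes.

## III. Preliminaries

### A. Crowdsourcing Framework

A *crowd* is any distribution $P$ on answer vectors with $k$ non-NULL cells. The workers' vectors are independent draws from $P$. Privacy is required on all answer vectors, whatever their number of NULLs.

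In a *one-round protocol*, DC first assigns an $\epsilon$-cell LDP mechanism to each worker, possibly using public randomness. Each worker sends one report. DC then computes $\hat\mu\in[0,1]^n$, with no limit on computation.

### B. Problem Definition

Let $F(\mu)=\mathbb E_{a\sim P}\,\sigma(\mu;a)$. The *excess loss* of $\mu$ is $F(\mu)-\min F$. If $F$ has a unique minimizer $\mu^*$, we also use
$$\mathrm{MAE}(\mu)=\frac1n\sum_j|\mu_j-\mu_j^*|.$$

**Problem statement.** For fixed $\epsilon>0$, find the least number of workers $m^*(n,k,\alpha)$ for which some one-round protocol has expected excess loss at most $\alpha$ on every crowd.

### C. The Answer in a Nutshell

Define
$$D=\frac{n}{k\alpha^2},\qquad R=\frac{n}{k^2\alpha^4},\qquad t_0=\min\{1/\alpha,\;R^{1/3}\},\qquad \Psi=t_0\ln\frac{eR}{t_0^3}.$$
Explicitly,
$$\Psi=\begin{cases}\dfrac1\alpha\ln\dfrac{en}{\alpha k^2},& k\le\sqrt{n/\alpha},\\[2ex] \Big(\dfrac{n}{k^2\alpha^4}\Big)^{1/3},& k>\sqrt{n/\alpha}.\end{cases}$$

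**Theorem 1.** *There are constants $c,C$ such that, whenever $k\le n/2$ and $C/\sqrt k\le\alpha\le c$,*
$$c\,D\,e^{c\Psi}\;\le\; m^*(n,k,\alpha)\;\le\; C\,D^2e^{C\Psi}.$$
*Hence $\ln m^*=\Theta(\ln D+\Psi)$. The upper bound is attained with RR reports.*

The scale $1/\sqrt k$ is the most that changing one answer can change a deviation. Three cases illustrate the theorem.

- If $k\ge\sqrt n/\alpha^2$, then $\Psi\le1$ and there is no exponential cost.
- If $k\le n^{0.49}$, then $m^*=n^{\Theta(1/\alpha)}$.
- If $n^{2/3}\le k\le n/2$ and $\alpha=C/\sqrt k$, then $m^*=\exp(\Theta(n^{1/3}))$.

## IV. Extension of Existing Approaches

All our upper bounds use the following standard fact about stochastic gradient descent.

**Lemma 1.** *Suppose that DC, holding $\mu^{(i)}\in[0,1]^n$, obtains a vector $\hat G_i$ from the $i$-th report. Suppose that, conditionally on the past, $\mathbb E\|\hat G_i\|_2^2\le S^2$ and*
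$$\langle\mathbb E\hat G_i,\mu^{(i)}-\mu'\rangle\ge F(\mu^{(i)})-F(\mu')-\eta\quad\text{for all }\mu'\in[0,1]^n.$$
*Let $\mu^{(i+1)}$ be the projection of $\mu^{(i)}-\lambda\hat G_i$ onto $[0,1]^n$, where $\lambda=\sqrt{n/m}/S$. Then the average of $\mu^{(1)},\dots,\mu^{(m)}$ has expected excess loss at most $\eta+S\sqrt{n/m}$.*

*Proof.* Let $\mu'$ minimize $F$. Each step decreases $\mathbb E\|\mu^{(i)}-\mu'\|_2^2$ by at least $2\lambda(\mathbb EF(\mu^{(i)})-F(\mu')-\eta)-\lambda^2S^2$. The initial value is at most $n$. Sum over $i$ and use convexity. ∎

Given $\mu$ and $a$, let $d_j=\mu_j-a_j$ for $j\in\mathcal T$ and $d_j=0$ otherwise. Put $x=\|d\|_2^2/k$, so that $\sigma(\mu;a)=\sqrt x$. The weight used by TI is $1/\sqrt x$. Call $w$ an *$\eta$-weight* if, for all $x\in[0,1]$,
$$w(x)\ge0,\qquad \sqrt x\,w(x)\le1,\qquad x\,w(x)\ge\sqrt x-\eta.$$
For such $w$, set $G=w(x)d/k$. If $x'$ corresponds to $\mu'$, Cauchy–Schwarz gives
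$$\langle G,\mu-\mu'\rangle\ge w(x)\big(x-\sqrt{xx'}\big)\ge\sigma(\mu;a)-\sigma(\mu';a)-\eta.\tag{1}$$
So any unbiased estimate of $G$ satisfies the gradient condition of Lemma 1.

### A. Allowing Feedback

Suppose DC may send $\mu^{(i)}$ to worker $i$, as in private gradient descent [3]. The worker returns an RR report with budget $\epsilon/2$, together with
$$\tilde w=\frac1{\max(\sqrt x,\alpha)}+\mathrm{Lap}\Big(\frac2{\epsilon\alpha}\Big).$$

**Theorem 2.** *This protocol satisfies $\epsilon$-cell LDP and has expected excess loss at most $2\alpha$ with $CD^2$ workers.*

*Proof.* The weight lies in $[0,1/\alpha]$, so privacy follows by composition. It is an $\alpha$-weight, and $\mathbb E\tilde w^2\le C/\alpha^2$. The RR report gives unbiased estimates $\hat d_j$ with $|\hat d_j|\le C$; see (2) below. Apply Lemma 1 to $\hat G=\tilde w\hat d/k$, with $S^2=Cn/(k\alpha)^2$. ∎

### B. Disclosing the NULL Pattern

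Suppose instead that only the values of answers need protection. The worker draws independent uniform signs $\xi_j$ for $j\in\mathcal T$. In one round he sends $\mathcal T$, $\xi$, and
$$Y=\sum_{j\in\mathcal T}\xi_ja_j+\mathrm{Lap}(1/\epsilon).$$

**Theorem 3.** *This mechanism satisfies Definition 1 for pairs of vectors with the same NULL cells. If $\alpha\ge C/\sqrt k$, then $Cn/\alpha^2$ reports give expected excess loss at most $\alpha$.*

*Proof.* The sum has sensitivity at most 1, which gives privacy.

We use the following bound of Goldstein [4]. If $X_j$ are independent and centered with total variance $v>0$, the 1-Wasserstein distance between $\sum X_j$ and $N(0,v)$ is at most $\sum\mathbb E|X_j|^3/v$. For $X_j=\xi_jd_j$ this is at most 1. Hence the convex function
$$\mu\mapsto\sqrt{\pi/(2k)}\;\Big|\sum_{j\in\mathcal T}\xi_j\mu_j-Y\Big|$$
has expectation within $\sqrt{\pi/(2k)}\,(1+1/\epsilon)$ of $\sigma(\mu;a)$. Its subgradients have squared norm at most $\pi/2$. Apply Lemma 1 to them. ∎

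**Remark.** The matrix factorization mechanism of [1] also sends a noisy projection, and its privacy proof does not cover a change in $\mathcal T$. Take factorization dimension 1, all task profiles equal to 1, and all answers equal to 0. The reported profile is then Laplace with scale $|\Gamma|/(\epsilon|\mathcal T|)$. Laplace densities with different scales have an unbounded ratio, so the mechanism as stated does not satisfy Definition 1.

## V. Truth Inference from Randomized Response

The workers now run RR unchanged. DC reads the reports in order and runs Lemma 1 on its own. This is valid because $\mu^{(i)}$ is independent of the $i$-th report. It remains to find a weight for which $G$ can be estimated with small variance. We assume $\alpha\le1$ and $k\alpha^2\ge5$.

### A. Inverting the Perturbation

For a complex function $f$ of one cell, define
$$(Uf)(z)=\frac{f(z)-q\sum_vf(v)}{p-q},\tag{2}$$
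where $v$ ranges over $\Gamma\cup\{\mathrm{NULL}\}$. Evaluated on the RR output, $Uf$ is an unbiased estimate of $f$ at the input. Also $U1=1$, and $|Uf|\le B\max|f|$ with $B=2/(p-q)$.

For a function $f$ of the whole answer vector, $\hat f=U^{\otimes n}f$ is likewise unbiased. With $Z$ the RR report of $a$, put
$$\|f\|_a=\big(\mathbb E|\hat f(Z)|^2\big)^{1/2}.$$
This is a seminorm in $f$. We fix $\mu$ and regard $d_j$ and $x$ as functions of the answer vector.

**Lemma 2.** *For complex $u$ with $|u|\le k$,*
$$\|d_je^{ux}\|_a\le eB\exp\big(x(a)\operatorname{Re}u+2B^2n|u|^2/k^2\big).$$

*Proof.* We have $e^{ux}=\prod_lf_l$, where $f_l=e^{ud_l^2/k}$ depends only on cell $l$. Since $d_l^2\in[0,1]$, every symbol $v$ satisfies
$$|f_l(v)-f_l(a_l)|\le2|f_l(a_l)|\,|u|/k.$$
Using $U1=1$ to bound the variance, we get
$$\mathbb E|Uf_l(Z_l)|^2\le|f_l(a_l)|^2\big(1+4B^2|u|^2/k^2\big).$$
For cell $j$ we use $|U(d_jf_j)|\le eB|f_j(a_j)|$ instead. The cells of $Z$ are independent given $a$, so the second moments multiply. ∎

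### B. The Weight Function

Let $t$ be the least odd integer with $t\ge t_0$, and let $T_t$ be the Chebyshev polynomial of degree $t$. Using a Jackson-type kernel, define
$$K(v)=\Big(\frac{T_t(v)}v\Big)^4,\qquad h(y)=\frac{\int_0^yK}{\int_0^1K}=\sum_{s=0}^{2t-2}h_sy^{2s+1}.$$
On $[0,1/t]$ we have $|T_t(v)|=\sin(t\arcsin v)\ge2tv/\pi$, so $\int_0^1K\ge t^3/7$. On $(0,1]$ we have $K(v)\le v^{-4}$. By the Chebyshev recurrence, the absolute values of the coefficients of $T_t$ sum to at most $3^t$. Therefore, for $0<y\le1$,
$$0\le h(y)\le1,\qquad 1-h(y)\le\frac{7(1-y)}{(ty)^3},\qquad\sum_s|h_s|\le7\cdot81^t.\tag{3}$$

Put $L=\alpha^2t^2$ and
$$\varphi(x)=\begin{cases}L^{-1/2},&k\le\sqrt{n/\alpha}\quad\text{(case A)},\\[1ex] \displaystyle\pi^{-1/2}\int_0^{1/L}e^{-ux}u^{-1/2}\,du,&k>\sqrt{n/\alpha}\quad\text{(case B)}.\end{cases}$$
The weight is
$$w(x)=\frac{h(\sqrt x\,\varphi(x))}{\sqrt x}=\sum_sh_s\,x^s\varphi(x)^{2s+1}.$$
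In case A it is a polynomial. In case B, the change of variable spends the degree of $h$ on the interval $x\le L$, near the singularity.

**Lemma 3.** *The function $w$ is a $6\alpha$-weight.*

*Proof.* Let $v=\sqrt{x/L}$ and $y=\sqrt x\,\varphi(x)$. In case A we have $L\ge1$ and $y=v\le1$. In case B we have $y=\operatorname{erf}(v)$. So $y\in[0,1]$, and the first two conditions follow from (3).

For the third, note that $\sqrt x-xw(x)=\alpha\,tv\,(1-h(y))$. If $v\le1$, then $y\ge0.8v$, and (3) gives
$$tv(1-h(y))\le\min\{tv,\;14/(tv)^2\}\le3.$$
If $v>1$, then $y\ge0.8$ and $1-y\le e^{-v^2}$. Hence $tv(1-h(y))\le14ve^{-v^2}\le6$. ∎

### C. The Decoder and Its Error Bound

> **Algorithm 1: Decoding RR reports.** Start at any $\mu^{(1)}\in[0,1]^n$. For $i=1,\dots,m$:
> 1. Form the functions $G_j=w(x)d_j/k$ at $\mu=\mu^{(i)}$.
> 2. Evaluate each $U^{\otimes n}G_j$ on the $i$-th report to obtain $\hat G_i$.
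> 3. Take the projected step of Lemma 1.
>
> Return the average of $\mu^{(1)},\dots,\mu^{(m)}$.

**Theorem 4.** *Algorithm 1 has expected excess loss at most $7\alpha$ with $CD^2e^{C\Psi}$ workers.*

*Proof.* Fix $a$ with $k$ answers. Write $x_0=x(a)$, and set
$$\beta=\sqrt{t_0^3/R}\le1,\qquad\rho=\frac{\beta t}{\max(x_0,L)}.$$
In case B, $\beta=1$. In both cases $\varphi(x_0)^2\le4/\max(x_0,L)$.

The function $\varphi$ is the Laplace transform of a positive measure. By convolution, $\varphi(x)^{2s+1}=\int e^{-ux}\,d\pi_s(u)$ for a positive measure $\pi_s$. It is supported on $\{0\}$ in case A and on $[0,4t/L]$ in case B. For every $u$ in its support,
$$u+\rho\le\frac{5\beta t}L\le k,\qquad\frac{n(u+\rho)^2}{k^2}\le\frac{25\beta^2R}{t^2}\le25t.$$

Now $x^se^{-ux}$ is the $s$-th derivative of $\zeta\mapsto e^{(\zeta-u)x}$ at 0. Cauchy's formula on the circle $|\zeta|=\rho$, together with Lemma 2, gives
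$$\|d_jx^se^{-ux}\|_a\le eB\,s!\,\rho^{-s}\,e^{(\rho-u)x_0}\,e^{50B^2t}.$$
Integrate against $\pi_s$. Since $\rho x_0\le t$ and $s!\le(2t)^s$,
$$\|d_jx^s\varphi(x)^{2s+1}\|_a\le eB\,s!\,\rho^{-s}\varphi(x_0)^{2s+1}e^{(1+50B^2)t}\le\frac{2eB}{\alpha}\Big(\frac8\beta\Big)^{2t}e^{(1+50B^2)t}.$$

We have $t\le t_0+2\le\Psi+2$. In case A we also have $t\le3t_0$, so $\beta^{-2t}\le e^{3\Psi}$ in both cases. Summing over $s$ with (3) gives
$$\|G_j\|_a\le \frac{Ce^{C\Psi}}{k\alpha}.$$
By (1) and Lemma 3, Lemma 1 applies with $\eta=6\alpha$ and $S^2=Cne^{C\Psi}/(k\alpha)^2$. Taking $m\ge nS^2/\alpha^2$ finishes the proof. ∎

Replacing $\alpha$ by $\alpha/7$ changes $D$ and $\Psi$ by bounded factors. This proves the upper bound of Theorem 1.

## VI. Lower Bound for All One-Round Mechanisms

We construct a crowd that is evenly split on a constant fraction of the tasks. The flawless workers break these ties, and they can be recognized only through their answers to other tasks. All answers lie in $\{0,1\}$.

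### A. The Hard Crowds

Fix integers $r,t\ge1$, with $t$ chosen independently of Section V. Put
$$H=100,\qquad N_s=H^2r(1+20s^2)\quad(0\le s\le t),\qquad g=H^2N_t.$$

**Lemma 4.** *There are distributions $\nu_+$ on $\{0,N_0,\dots,N_t\}$ and $\nu_-$ on $\{N_0,\dots,N_t\}$ that have equal moments up to order $t$, with $\nu_+(0)\ge4/5$.*

*Proof.* Let $\lambda_s=\prod_{l\ne s}N_l/(N_l-N_s)$, which has sign $(-1)^s$. By Lagrange interpolation, $f(0)=\sum_s\lambda_sf(N_s)$ for every polynomial $f$ of degree at most $t$. For $s\ge1$,
$$|\lambda_s|=\frac1{20s^2}\prod_{\substack{1\le l\le t\\ l\ne s}}\frac{l^2+1/20}{|l^2-s^2|}\le\frac{e^{\pi^2/120}}{20s^2}\cdot\frac{2(t!)^2}{(t-s)!\,(t+s)!}\le\frac{0.11}{s^2}.$$
So $\omega=\sum_{s\text{ odd}}|\lambda_s|\le1/4$. Take
$$\nu_+=\frac{\delta_0+\sum_{s\text{ odd}}|\lambda_s|\,\delta_{N_s}}{1+\omega},\qquad\nu_-=\frac{\sum_{s\text{ even}}\lambda_s\,\delta_{N_s}}{1+\omega}.\qquad∎$$

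Assume $4g\le k\le n/2$. Let $b=\lfloor n/(4g)\rfloor$ and $J=\lfloor n/(4r)\rfloor$, so that $b\ge n/(8g)$ and $J\ge n/(8r)$. Divide the tasks into three classes.

- The *probes* form $g$ groups of $b$ tasks. Their truths are the bits of a vector $\theta$.
- The *targets* form $J$ batches of $r$ tasks. Every task in batch $\ell$ has truth $\tau_\ell\in\{0,1\}$.
- The remaining tasks, at least $n/2$ of them, are *padding* and have truth 0.

Let $\mu^*$ be this vector of truths. A worker from the crowd $P_{\theta,\tau}$ behaves as follows.

1. He picks a uniform batch $\ell$ and a uniform bit $v$, and answers $v$ on the whole batch.
2. He draws $N$ from $\nu_+$ if $v=\tau_\ell$, and from $\nu_-$ otherwise.
3. He picks one uniform probe from each group. He answers a uniform subset of $N$ of them wrongly, and the others correctly.
4. He answers 0 on a uniform set of $k_0=k-g-r\ge k/2$ padding tasks.

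A worker with $N=0$ is *flawless*: all his answers are correct. This event has probability at least $2/5$ and is independent of the tasks he picks. Every other worker has $N\ge N_0$.

**Lemma 5.** *For all $\mu\in[0,1]^n$, $\;F(\mu)-F(\mu^*)\ge\frac15\sqrt{r/k}\;\mathrm{MAE}(\mu)$. In particular, $\mu^*$ is the unique minimizer.*

*Proof.* Let $e_j=|\mu_j-\mu_j^*|$, and let $\bar e_P,\bar e_T,\bar e_0$ be its averages over the three classes. For a flawless worker, Cauchy–Schwarz gives
$$\mathbb E\sqrt k\,\sigma(\mu;a)\ge\big(\sqrt g\,\bar e_P+\sqrt r\,\bar e_T+\sqrt{k_0}\,\bar e_0\big)/\sqrt3,$$
while $\sigma(\mu^*;a)=0$.

A worker whose set $W$ of wrong answers is nonempty satisfies
$$\sqrt k\,\sigma(\mu;a)\ge|W|^{-1/2}\sum_{j\in W}(1-e_j)=\sqrt k\,\sigma(\mu^*;a)-|W|^{-1/2}\sum_{j\in W}e_j.$$
Here $|W|\ge N$. So the subtracted term has conditional mean at most
$$\sqrt{N_t}\,\bar e_P+\frac r{\sqrt{N_0}}\,\bar e_T=\frac{\sqrt g\,\bar e_P+\sqrt r\,\bar e_T}H.$$
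The claim follows from $\frac2{5\sqrt3}-\frac1H>\frac15$, from $g,k_0\ge r$, and from $\bar e_P+\bar e_T+\bar e_0\ge\mathrm{MAE}(\mu)$. ∎

### B. Indistinguishability

Put $\gamma=e^{1+4\epsilon}g/(bt)$. Let $\delta=\gamma^{t/2}$ if $\gamma\le1/2$, and $\delta=1$ otherwise.

**Lemma 6.** *Fix an $\epsilon$-cell LDP mechanism, a batch $\ell$ and a bit $v$. Let $Q_\pm^\theta$ be the law of the report of a worker who picks $\ell$ and $v$ and draws $N$ from $\nu_\pm$. For uniform $\theta$,*
$$\mathbb E_\theta\,\mathrm{TV}(Q_+^\theta,Q_-^\theta)\le\delta.$$

*Proof.* Assume $\gamma\le1/2$, and write the probe truths and answers as signs. There are finitely many inputs, so the reports have densities with respect to a common measure.

Let $f_z(I,\xi)$ be the density at $z$, averaged over the padding, when the worker gives answers $\xi\in\{\pm1\}^g$ to the probes $I=(I_1,\dots,I_g)$. Its average $\bar f_z$ over uniform $I$ and $\xi$ is a probability density in $z$. Expand
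$$f_z(I,\xi)=\sum_{A\subseteq[g]}f_z^A(I)\prod_{i\in A}\xi_i.$$
Moving an answer to another task of its group changes two cells. Resampling $I_A=(I_i)_{i\in A}$ therefore changes $f_z$ by a factor of at most $e^{2\epsilon|A|}$, for almost every $z$. With $I$ and $\xi$ uniform, this gives
$$\big|\mathbb E[f_z^A(I)\mid I_A]\big|\le\mathbb E[f_z(I,\xi)\mid I_A]\le e^{2\epsilon|A|}\bar f_z.\tag{4}$$

In the crowd, $\xi_i=\theta_{I_i}(1-2\chi_i)$, where $\chi$ is the indicator of a uniform $N$-subset of $[g]$. A product of $s$ distinct $\chi_i$ has mean $\binom Ns/\binom gs$. So, given $N$, the mean of $\prod_{i\in A}(1-2\chi_i)$ is a polynomial in $N$ of degree at most $|A|$. Let $\kappa_A$ be the difference of its expectations under $\nu_+$ and $\nu_-$. Then $|\kappa_A|\le2$, and by Lemma 4, $\kappa_A=0$ when $|A|\le t$.

The densities of $Q_+^\theta$ and $Q_-^\theta$ thus differ by
$$\Delta_z(\theta)=\sum_{|A|>t}\kappa_A\sum_{I_A}b^{-|A|}\,\mathbb E[f_z^A(I)\mid I_A]\prod_{i\in A}\theta_{I_i}.$$
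Distinct pairs $(A,I_A)$ give distinct characters of $\theta$. By Parseval's identity, (4), and $\binom gs\le(eg/s)^s$,
$$\mathbb E_\theta\Delta_z^2\le4\bar f_z^2\sum_{s>t}\binom gs b^{-s}e^{4\epsilon s}\le4\bar f_z^2\sum_{s>t}\gamma^s\le4\bar f_z^2\gamma^t.$$
Hence $\frac12\mathbb E_\theta|\Delta_z|\le\gamma^{t/2}\bar f_z$. Integrate over $z$. ∎

Privacy enters only in (4), which uses the protection of *which* task was answered.

**Theorem 5.** *Every one-round protocol with $m\le J/(2\delta)$ workers has expected MAE at least $1/32$ on some crowd $P_{\theta,\tau}$.*

*Proof.* Draw $\theta$ and $\tau$ uniformly, and condition on the public randomness. The mechanisms are now fixed and do not depend on $\theta$.

Flipping $\tau_\ell$ affects a worker only if he picks batch $\ell$, and then it exchanges $\nu_+$ and $\nu_-$. By Lemma 6, it changes the law of his report by at most $\delta/J$ in total variation, on average over $\theta$. The reports are independent given $(\theta,\tau)$. So the law of the transcript changes by at most $m\delta/J\le1/2$ on average.

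For each task $j$ in batch $\ell$, it follows that
$$\mathbb E|\hat\mu_j-\tau_\ell|=\tfrac12\big(1+\mathbb E[\hat\mu_j\mid\tau_\ell=0]-\mathbb E[\hat\mu_j\mid\tau_\ell=1]\big)\ge\tfrac14.$$
There are $Jr\ge n/8$ targets. ∎

*Proof of the lower bound in Theorem 1.* Take $r=\lceil(200\alpha)^2k\rceil$. By Lemma 5, expected MAE at least $1/32$ forces expected excess loss greater than $\alpha$. Therefore $m^*>J/(2\delta)$ whenever $4g\le k$.

Since $\alpha^2k\ge1$, we have $g\le C_1\alpha^2kt^2$ for an absolute constant $C_1$. When $4g\le k$, we also have
$$J\ge cD,\qquad\gamma\le\frac{8e^{1+4\epsilon}g^2}{nt}\le\frac{C_2t^3}R,$$
where $C_2=8e^{1+4\epsilon}C_1^2$. Choose $c_1>0$ with $4C_1c_1^2\le1$ and $C_2c_1^3\le1/e$, and assume $\alpha\le c_1$.

If $c_1t_0\ge1$, take $t=\lfloor c_1t_0\rfloor\ge c_1t_0/2$. Then $4g\le k$ and $\gamma\le t_0^3/(eR)\le1/e$. Hence $1/\delta\ge e^{c_1\Psi/4}$.

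If $c_1t_0<1$, then $t_0<1/\alpha$, so $\Psi=t_0<1/c_1$. Take $t=1$, for which $4g\le k$, and use $\delta\le1$.

In both cases $m^*\ge cDe^{c\Psi}$. ∎

### C. Comparison with Non-Private Inference

The last result shows that TI solves these instances easily on raw answers.

**Theorem 6.** *Let $m\ge C(n/r)\ln n$ workers be drawn from $P_{\theta,\tau}$. With probability at least $1-1/n$, all weights of TI stay finite and its iterates converge geometrically to $\mu^*$.*

*Proof.* Let $p_j\ge r/n$ be the probability that a worker answers task $j$. Put $n_j=g$ for a probe and $n_j=r$ for a target. Let $X_j$ be the sum of $N^{-1/2}$ over the workers who answer $j$ wrongly.

Each term of $X_j$ is at most $1/(H\sqrt r)$, and $\mathbb EX_j\le mp_j/(H\sqrt{n_j})$. Since $p_j\ge n_j/n$, the second bound is at least $mr/n$ times the first. By Chernoff and union bounds, the following all hold with probability at least $1-1/n$:

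- every task $j$ is answered by at least $mp_j/5$ flawless workers;
- $X_j\le2mp_j/(H\sqrt{n_j})$ for every probe and target;
- every target receives a wrong answer.

The padding estimates are always exactly 0. On any other task, the error of an iterate is the share of weight carried by wrong answers. Let $\Delta_P$ and $\Delta_T$ be the largest probe and target errors, and set $\Phi=\sqrt g\,\Delta_P+\sqrt r\,\Delta_T$.

A probe $j$ has at most $\sqrt{N_t}X_j$ wrong answers. So the first iterate has $\Delta_P\le10/H^2$, and hence $\Phi\le\sqrt g/2$.

Suppose $\Phi\le\sqrt g/2$, so that $\Delta_P\le1/2$, and scale the weights to be $1/\|d\|_2$. A flawless worker has weight at least $1/\Phi$. This weight is finite because every target error is positive. Every other worker has weight at most $2/\sqrt N$. The next error on task $j$ is therefore at most
$$\frac{2X_j}{mp_j/(5\Phi)}\le\frac{20\,\Phi}{H\sqrt{n_j}}.$$
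Each iteration thus multiplies $\Phi$ by at most $40/H=0.4$. ∎

For example, take $n^{2/3}\le k\le n/2$ and $\alpha=C/\sqrt k$. The numbers of workers are then as follows.

| Setting | Workers |
|---|---|
| No privacy, exact recovery on the hard crowds | $O(n\log n)$ |
| NULLs protected, feedback allowed | $O(n^2)$ |
| NULLs disclosed, one round | $O(nk)$ |
| NULLs protected, one round | $\exp(\Theta(n^{1/3}))$ |

## VII. Related Work

The privacy definition, the RR mechanism with NULLs and the one-round goal come from Sun et al. [1]. They bound the error of particular mechanisms under Gaussian worker errors and give no lower bound. Zhou et al. [15] obtain near-optimal error for the mean of sparse vectors under the closely related event-level LDP. That problem is linear and has polynomial cost. Haghifam, Steinke and Ullman [16] study the geometric median of complete data with a trusted curator.

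Exponential gaps between one-round and interactive LDP were proved by Kasiviswanathan et al. [7], Daniely and Feldman [8], and Dagan and Feldman [9]. The last is closest to our lower bound, and we take from it the plan of hiding two moment-matched distributions behind a random shift. The quadratically spaced nodes in Lemma 4 follow Špalek's dual polynomial for OR [6].

For convex linear models in dimension $n$, [9] proves a lower bound of $\exp(\Omega(\min\{n^{0.16},\alpha^{-0.19}\}))$ under ordinary LDP. At $k=n/2$, our loss is $\sqrt2$-Lipschitz once the domain is rescaled into the unit ball. Theorem 1 then gives $\exp(\Omega(n^{1/3}))=\exp(\Omega(\alpha^{-2/3}))$ at $\alpha\asymp n^{-1/2}$. This bound holds under a weaker privacy requirement, for which it is tight. Their result covers smooth linear models, which ours does not.

Polynomial approximation of gradients was used for one-round learning by Zheng, Mou and Wang [10] and by Wang et al. [5], [11]. The bound in [11] for Lipschitz linear models is exponential in $\alpha^{-3}$. Dufraiche et al. [12] debias gradients by inverting the privacy noise. Theorem 3 rests on the classical representation of a Euclidean norm by random projections, which [5] applied to the private Euclidean median.

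A cube-root exponent also governs noisy population recovery, as shown by Polyanskiy, Suresh and Wu [13] and by De, O'Donnell and Servedio [14]. They too use generating functions and complex analysis. Their lower bounds concern a fixed noise channel, whereas Lemma 6 applies to every cell LDP channel.

## VIII. Conclusion

We determined, up to constant factors in the logarithm, how many workers are needed for quality-weighted truth inference in one round under cell LDP. The exponential cost comes from hiding NULLs without feedback. No mechanism improves on randomized response by more than a constant factor in that logarithm.

These are worst-case asymptotic results for fixed $\epsilon$, and the constants are large. The lower bound makes no claim about crowds with unbiased errors, for which unweighted averaging is already consistent. The constant in the exponent, accuracies below $1/\sqrt k$, and nearly complete data remain open.
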